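# Using a snapshot of noise to prune symmetric nonlinear networks with convex energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise-prune rule of Moore and Chaudhuri has two sources of randomness. Neural noise sets the probability that a synapse survives, and an unrelated coin decides whether it does. What if the coin can look at the noise? We let each coin depend weakly on one instantaneous snapshot of activity, and we give the surviving synapses a matching weak nonlinearity. We analyze this local rule for symmetric, diagonally dominant networks of $N$ noisy neurons with constant input and an arbitrary convex potential, such as a reflecting wall at zero firing rate. With $O(N\varepsilon^{-2}\log^4(N/\varepsilon))$ synapses on average, the rule preserves the stationary covariance to a factor $1\pm\varepsilon$ in all directions at once, with high probability. It also preserves, in mean square, the expected future of each bounded observable from the snapshot, however distant that future is. For this the synapse count also depends polylogarithmically on the condition number of the covariance. By contrast, on some rectified networks the original rule needs order $N^{3/2}$ synapses to keep one neuron's mean rate within a constant factor.

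## 1 Introduction

A brain that removes synapses must decide locally which ones it can spare. Moore and Chaudhuri [1] showed that noise can supply the necessary information. In a symmetric, diagonally dominant linear network, the noise-driven covariance of two connected neurons gives the sampling probability required for spectral sparsification [2]. Their rule, noise-prune, keeps $O(N\log N/\varepsilon^2)$ synapses and approximates the whole coupling matrix.

In a linear network the coupling matrix determines the statistics of activity in a stable way. Thresholds change this. Noise pushes many neurons against their thresholds, and the resulting forces depend nonlinearly on the weights. Pruning errors of mean zero can then add up coherently. We give a rectified network in which noise-prune multiplies one neuron's mean rate by nearly $N$, even though it approximates the coupling matrix well.

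Here we show that this failure can be repaired by connecting the rule's two sources of randomness. When the coins depend on the activity at the moment of pruning, the set of survivors is a noisy measurement of that activity. We arrange that the posterior distribution given this measurement is, up to a negligible tail, the stationary distribution of the pruned network. Bayes' rule then removes the systematic error from all observables together. The noise-prune probabilities make the measurement weak enough that the remaining random error is small.

The results hold for symmetric, diagonally dominant couplings and convex potentials, at the input present during pruning. The probabilities come from the nonlinear network's own covariance, so the network need not be driven into a linear regime.

## 2 Problem setup

We consider networks of $N\ge2$ neurons of the form
$$\frac{dx}{dt}=Ax+b-\nabla\Phi(x)+\sqrt2\,\xi(t). \tag{1}$$
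Here $\xi$ is standard white noise and $b$ is a constant input. The matrix $A=-D+W$ is symmetric, $W$ has zero diagonal, and $D$ is diagonal with $D_{ii}\ge\sum_j|w_{ij}|$. The potential $\Phi:\mathbb R^N\to(-\infty,\infty]$ is convex, lower semicontinuous and finite on some nonempty open set. Where it is not differentiable, $\nabla\Phi$ denotes the subdifferential, which includes reflection at the boundary of its domain [3].

Taking $\Phi=0$ gives a linear network. Taking $\Phi=0$ on $[0,\infty)^N$ and $\Phi=\infty$ elsewhere gives what we call a *rectified network* [4]. Its noise-free fixed points solve $Dx=[Wx+b]_+$.

Equation (1) is a noisy gradient flow for the convex energy
$$U(x)=-\tfrac12x^TAx-b^Tx+\Phi(x).$$
We assume that $\exp(-U)$ is integrable. The dynamics are then reversible with respect to $\mu\propto\exp(-U)$, with Dirichlet form $\int|\nabla f|^2d\mu$ [5]. Let $m$ and $C$ be the mean and covariance of $\mu$. We write $\mu[f]=\int f\,d\mu$ and
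$$P_tf(x)=\mathbb E[f(x(t))\mid x(0)=x].$$

We want a sparse network with nearly the same $C$ and $P_t$. For linear networks $C=-A^{-1}$, so approximating $C$ in all directions is equivalent to the spectral similarity used in [1].

Throughout, $c$ is a sufficiently large universal constant that may change between occurrences. We use three facts about a log-concave probability density $\pi\propto\exp(-E)$ with covariance $\Sigma$.

* **(F1)** If $L\succeq0$ and $E(x)-\frac12x^TLx$ is convex, then $L\preceq\Sigma^{-1}$ (Brascamp and Lieb [6]).
* **(F2)** An affine function $z$ with mean 0 and variance 1 satisfies $\pi(|z|>r)\le\exp(1-r)$ [7].
* **(F3)** $\operatorname{Var}_\pi f\le c\,\pi[\nabla f^T\Sigma\nabla f]$ for locally Lipschitz $f$. This is the recently proved Kannan–Lovász–Simonovits conjecture [8, 9].

## 3 A snapshot-driven pruning rule

A *synapse* $e=\{i,j\}$ is a reciprocal connection of weight $w_e\ne0$. Define $u_e$ by $u_e^Tx=x_i-\operatorname{sign}(w_e)x_j$, and set
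$$v_e=u_e^TCu_e,\qquad z_e(x)=\frac{u_e^T(x-m)}{\sqrt{v_e}},\qquad p_e=K|w_e|v_e .$$
Thus $p_e$ is the noise-prune probability with density parameter $K$, and $z_e$ is the current fluctuation across the synapse in standard deviations. The energy stored in this fluctuation is
$$\phi_e(x)=\tfrac12|w_e|\big(u_e^T(x-m)\big)^2=p_e\,\frac{z_e(x)^2}{2K}.$$
Let $L=\sum_e|w_e|u_eu_e^T$. Since $-A-L$ is diagonal and nonnegative, $V=U-\sum_e\phi_e$ is convex. It consists of $\Phi$, the excess leak and constant inputs. The rule leaves $V$ unchanged. This is the "matched diagonal" convention of [1], with each neuron also retaining its mean synaptic current as a bias.

Call $e$ *eligible* if $p_e\le1$. Other synapses are left alone. For eligible $e$, define
$$q_e(x)=\big[1-\exp(\phi_e(x)-p_e)\big]_+ . \tag{2}$$

**Snapshot-prune.** Let $X\sim\mu$ be the activity at the moment of pruning. Given $X$, keep each eligible synapse independently with probability $q_e(X)$. A removed synapse loses its term $\phi_e$ from the energy. For a kept synapse, $\phi_e$ is replaced by $\phi_e-\log q_e$.

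If $S$ is the set of kept eligible synapses, the new energy is
$$U_S=V+\sum_{e\text{ ineligible}}\phi_e+\sum_{e\in S}(\phi_e-\log q_e).$$
The derivative of $\phi_e-\log q_e$ with respect to $\phi_e$ is $1/q_e$, which is positive and increasing. Hence $U_S$ is convex, and a survivor acts with the effective weight
$$w_e/q_e(x(t)).$$
As in noise-prune, the weight is divided by the survival probability, but that probability is now evaluated at the current state.

The change to the original rule is slight. For small $p_e$ we have $q_e\approx p_e(1-z_e^2/2K)$, so at typical activity levels the probabilities and weights are modulated by a relative amount of order $1/K$. A survivor stiffens appreciably only at fluctuations of order $\sqrt K$ standard deviations, and it enforces $|z_e|<\sqrt{2K}$. Everything in Eq. (2) depends only on the synapse and its two neurons.

Since $q_e\le p_e$, (F1) bounds the expected number of remaining synapses by
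$$\sum_ep_e=K\operatorname{tr}(LC)\le KN. \tag{3}$$

Write $P_t^S,\mu_S,m_S,C_S$ for the pruned network's counterparts of $P_t,\mu,m,C$. If $\exp(-U_S)$ is not integrable, let $\mu_S$ be any probability measure. The following results hold for every network in Section 2 and all $\varepsilon,\delta\in(0,\frac12]$.

**Theorem 1 (dynamics).** Let $\kappa=\lambda_{\max}(C)/\lambda_{\min}(C)$ and $K\ge c\,\varepsilon^{-2}\log^2(N\kappa/\delta)$. For every bounded measurable $f$ and every $t\ge0$,
$$\mathbb E_{X,S}\big(P^S_tf(X)-P_tf(X)\big)^2\le\varepsilon^2\operatorname{Var}_\mu f+\delta\|f\|_\infty^2 .$$
The same bound holds for $\mathbb E(\mu_S[f]-\mu[f])^2$, and for this statement $\kappa$ may be replaced by 1.

**Theorem 2 (covariance).** Let $K\ge c\,\varepsilon^{-2}\log^4(N/(\varepsilon\delta))$. With probability at least $1-\delta$, $\exp(-U_S)$ is integrable and
$$(1-\varepsilon)C\preceq C_S\preceq(1+\varepsilon)C,\qquad |m_{S,i}-m_i|\le\varepsilon\sqrt{C_{ii}}\quad\text{for all }i.$$
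On this event, the slowest relaxation times (inverse spectral gaps) of the two networks agree up to a universal constant factor.

Section 5 shows that the original rule cannot meet the guarantee of Theorem 2 on all such networks unless $K$ is at least of order $\sqrt N$.

## 4 Proofs

We first identify the pruned network with a posterior distribution. We then bound the information carried by the coins and deduce the two theorems.

Fix a small $\rho\le10^{-3}$, to be chosen separately for each theorem, and set
$$\Lambda=4\log(3N^2/\rho),\qquad \eta=\frac{\Lambda^2}{2K},\qquad g(x)=\max_{e\text{ eligible}}\frac{|z_e(x)|}{\Lambda}.$$
Our choices will ensure $\eta\le\frac12$. Define the convex sets $\Omega=\{g<1\}$ and $\Omega_0=\{g\le\frac14\}$. By (F2), $\mu(\Omega_0^c)\le\rho$. On $\Omega$, every eligible synapse satisfies
$$0\le\phi_e\le\eta p_e. \tag{4}$$

Let $\nu=\mu(\cdot\mid\Omega)$, so that $\nu(\Omega\setminus\Omega_0)\le\rho$. In this section we draw $X$ from $\nu$. This changes the joint law of $(X,S)$ by at most $\rho$ in total variation. Sums and products over $e$ now run over eligible synapses.

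### 4.1 The pruned network is a posterior

For $x\in\Omega$, the probability of the outcome $S$ is
$$\ell_S(x)=\prod_{e\in S}q_e(x)\prod_{e\notin S}\exp(\phi_e(x)-p_e).$$
Each factor in the second product cancels the energy of a removed synapse. Therefore
$$\ell_S(x)\exp(-U(x))=\exp\Big(-\sum_{e\notin S}p_e\Big)\exp(-U_S(x))\qquad(x\in\Omega). \tag{5}$$
So the law $\nu_S$ of $X$ given $S$ is proportional to $\exp(-U_S)$ on $\Omega$, and $\mathbb E\,\nu_S=\nu$.

We must also rule out substantial mass outside $\Omega$, where Eq. (5) says nothing. Call $S$ *good* if $\nu_S(\Omega\setminus\Omega_0)\le\sqrt\rho$. By Markov's inequality, $S$ is good with probability at least $1-\sqrt\rho$.

**Lemma 1.** If $S$ is good, then $\exp(-U_S)$ is integrable, $\nu_S=\mu_S(\cdot\mid\Omega)$, and $\mu_S(\Omega^c)\le8\sqrt\rho$.

*Proof.* We adapt the argument of Borell's lemma. Let $\omega=\exp(-U_S)\,dx$, which is finite on $\Omega$ by Eq. (5). For $r\ge1$, put $F_r=\{r\le g<1.2r\}$ and $\theta=0.6/r$. By the triangle inequality, $0.35\le g\le0.97$ on $(1-\theta)\Omega_0+\theta F_r$. Since $U_S$ is convex, the Prékopa–Leindler inequality gives
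$$\omega(\Omega\setminus\Omega_0)\ge\omega(\Omega_0)^{1-\theta}\omega(F_r)^\theta .$$
Hence $\omega(F_r)/\omega(\Omega_0)\le(2\sqrt\rho)^{1/\theta}\le(2\sqrt\rho)^r$. Summing over $r=1.2^k\ge1+k/5$ for $k\ge0$ gives $\omega(\Omega^c)\le8\sqrt\rho\,\omega(\Omega_0)$. ∎

### 4.2 The coins carry little information

Given $x\in\Omega$, the coins are independent, so their Fisher information matrices add. We have
$$\nabla q_e=-(1-q_e)\nabla\phi_e,\qquad \nabla\phi_e\nabla\phi_e^T=2\phi_e|w_e|u_eu_e^T,\qquad\frac{1-q_e}{q_e}\le\frac1{p_e-\phi_e}.$$
Together with Eq. (4), these give
$$\sum_S\ell_S\,\nabla\log\ell_S\,(\nabla\log\ell_S)^T=\sum_e\frac{\nabla q_e\nabla q_e^T}{q_e(1-q_e)}\preceq\sum_e\frac{2\phi_e}{p_e-\phi_e}|w_e|u_eu_e^T\preceq4\eta L. \tag{6}$$
This is the role of the noise-prune probabilities. They make the ratio $\phi_e/p_e$ uniformly small, while their sum remains at most $KN$.

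### 4.3 Preservation of dynamics

We first confine both networks to $\Omega$ by reflection. Let $H$ and $H_S$ be the nonnegative self-adjoint operators associated with the forms $\nu[|\nabla f|^2]$ and $\nu_S[|\nabla f|^2]$, each closed from $C_c^\infty(\mathbb R^N)$. The confined semigroups are $Q_t=\exp(-tH)$ and $Q^S_t=\exp(-tH_S)$.

Since $U-\frac12x^TLx$ and $\Omega$ are convex, Bochner's inequality gives
$$\nu[\nabla f^TL\nabla f]\le\|Hf\|^2_{L^2(\nu)}\qquad(f\in\operatorname{dom}H). \tag{7}$$
The Supplementary Information verifies this standard inequality without smoothness assumptions.

**Lemma 2.** For all $f\in L^2(\nu)$ and $t\ge0$,
$$\mathbb E\big(Q^S_tf(X)-Q_tf(X)\big)^2\le100\,\eta\operatorname{Var}_\nu f .$$

*Proof.* On $\Omega$, the function $\ell_S$ is Lipschitz and lies between positive constants. The two forms therefore have the same domain, and multiplication by $\ell_S$ preserves it. For $f\in\operatorname{dom}H$ and $\psi$ in this domain,
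$$\nu[\ell_S\nabla f\cdot\nabla\psi]=\nu[\nabla f\cdot\nabla(\ell_S\psi)]-\nu[\psi\,\nabla f\cdot\nabla\ell_S].$$
Thus $f\in\operatorname{dom}H_S$ and $H_Sf=Hf-\nabla\log\ell_S\cdot\nabla f$.

Let $\hat H=\bigoplus_SH_S$ act on square-integrable functions of $(X,S)$. Let $J$ be the isometry that regards $f(X)$ as such a function. Equations (6) and (7) give
$$\|(\hat HJ-JH)f\|\le2\sqrt\eta\,\|Hf\|. \tag{8}$$
This is a relative error bound, so slow modes are perturbed as little, in proportion, as fast ones.

For nonzero complex $s$ with $|\arg s|\le3\pi/4$, the spectral theorem gives $\|(s+\hat H)^{-1}\|\le\sqrt2/|s|$ and $\|H(s+H)^{-1}\|\le\sqrt2$. By Eq. (8), the operator
$$R(s)=(s+\hat H)^{-1}J-J(s+H)^{-1}=-(s+\hat H)^{-1}(\hat HJ-JH)(s+H)^{-1}$$
has norm at most $4\sqrt\eta/|s|$.

For $t>0$, let $\Gamma$ consist of the rays $\arg s=\pm3\pi/4$, $|s|\ge1/t$, joined by the arc $|s|=1/t$ through the positive axis. Then
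$$\exp(-t\hat H)J-J\exp(-tH)=\frac1{2\pi i}\int_\Gamma\exp(ts)R(s)\,ds .$$
Since $\int_\Gamma|\exp(ts)|\,|ds|/|s|<15$, this operator has norm at most $10\sqrt\eta$. Apply it to $f-\nu[f]$. ∎

**Proof of Theorem 1.** After adjusting constants, we may assume $\mu[f]=0$ and $\|f\|_\infty\le1$. Note that $\operatorname{Var}_\nu f\le2\operatorname{Var}_\mu f$. Write
$$\mathrm{err}(t)=\mathbb E\big(P_t^Sf(X)-P_tf(X)\big)^2.$$

*Removing the confinement.* With the same noise, a confined process and its unconfined version agree until $g$ reaches 1. The Kipnis–Varadhan inequality [10] states that a stationary reversible diffusion with law $\pi$ and form $\pi[|\nabla\chi|^2]$ satisfies, for bounded Lipschitz $\chi$,
$$\Pr\Big(\sup_{s\le t}|\chi(x(s))|\ge1\Big)\le3\big(\pi[\chi^2]+t\,\pi[|\nabla\chi|^2]\big)^{1/2}.$$
Take $\chi=[4g-1]_+/3$. It vanishes on $\Omega_0$, is at most 1 on $\Omega$, and satisfies $|\nabla\chi|^2\le1/\lambda_{\min}(C)$. So the original confined process reaches $g=1$ by time $t$ with probability at most
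$$\beta(t)=3\sqrt{\rho\,(1+t/\lambda_{\min}(C))}.$$
The same bound holds for the pruned process. To see this, apply the inequality to each $\nu_S$, and then use $\mathbb E\,\nu_S=\nu$ and Jensen's inequality. Lemma 2 now gives
$$\mathrm{err}(t)\le600\,\eta\operatorname{Var}_\mu f+24\beta(t). \tag{9}$$

*Late times.* By (F3), $\mu[(P_tf)^2]\le\rho$ for $t\ge t_0=c\,\lambda_{\max}(C)\log(1/\rho)$. For good $S$ and $t\ge t_0$, Lemma 1 and the contractivity of $P_t^S$ on $L^2(\mu_S)$ give
$$\nu_S[(P^S_tf)^2]\le2\mu_S[(P^S_tf)^2]\le2\mu_S[(P^S_{t_0}f)^2]\le2\nu_S[(P^S_{t_0}f)^2]+16\sqrt\rho .$$
Averaging over $S$ yields $\mathrm{err}(t)\le8\,\mathrm{err}(t_0)+c\sqrt\rho$. Combining this with Eq. (9), for every $t\ge0$,
$$\mathrm{err}(t)\le c\,\eta\operatorname{Var}_\mu f+c\sqrt{\kappa\rho\log(1/\rho)} .$$
Choose $\rho=(\delta/(c\kappa))^3$, with the constant large enough that the last term is at most $\delta/2$. The hypothesis on $K$ makes $c\eta\le\varepsilon^2$. Returning to $X\sim\mu$ adds at most $4\rho$.

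*Stationary averages.* Letting $t\to\infty$ in Lemma 2 gives $\mathbb E(\nu_S[f]-\nu[f])^2\le100\eta\operatorname{Var}_\nu f$. By Lemma 1, replacing $\nu_S,\nu$ with $\mu_S,\mu$ adds at most $c\sqrt\rho$. Here $\rho=(\delta/c)^2$ suffices. ∎

### 4.4 Preservation of covariance

Theorem 1 treats one observable at a time. To control all directions together, we reveal the coins one by one and follow the covariance of the posterior.

Choose linear coordinates in which $\nu$ has covariance $I$. By (F1), $L\preceq I$ in these coordinates. Reveal the outcomes of the $M\le N^2$ eligible synapses in an independent, uniformly random order. Let $\nu_k$ be the law of $X$ after $k$ outcomes are known, with mean $m_k$ and covariance $C_k$. The calculation in Eq. (5), applied to the revealed synapses, shows that $\nu_k$ is log-concave. We have $\nu_0=\nu$ and $\nu_M=\nu_S$.

**One step.** Fix the history up to step $k$. For an unrevealed synapse $e$, let $\sigma_e$ indicate its survival, and define
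$$\bar q_e=\nu_k[q_e],\qquad h_e=\frac{q_e-\bar q_e}{\sqrt{p_e}},\qquad\zeta_e=\frac{\sqrt{p_e}\,(\sigma_e-\bar q_e)}{\bar q_e(1-\bar q_e)} .$$
If $e$ is revealed next, Bayes' rule gives $d\nu_{k+1}=(1+\zeta_eh_e)\,d\nu_k$.

By Eq. (4), on $\Omega$ we have $q_e\ge p_e/4$, $1-q_e\ge1/3$ and $|q_e-\bar q_e|\le\eta p_e$. Hence, given the history,
$$\mathbb E\zeta_e=0,\qquad\mathbb E\zeta_e^2\le12,\qquad|\zeta_eh_e|\le12\eta. \tag{10}$$
The gradient formulas of Section 4.2 also give
$$\sum_e\nabla h_e\nabla h_e^T\preceq2\eta L\preceq2\eta I, \tag{11}$$
where sums now run over unrevealed synapses.

Put $y=x-m_k$, $a_e=\nu_k[yh_e]$ and $T_e=\nu_k[yy^Th_e]$. Then
$$m_{k+1}-m_k=\zeta_ea_e,\qquad C_{k+1}-C_k=\zeta_eT_e-\zeta_e^2a_ea_e^T. \tag{12}$$

**Lemma 3.** If $C_k\preceq2I$, then $\sum_ea_ea_e^T\preceq c\eta I$ and $\sum_eT_e^2\preceq c\eta I$.

*Proof.* By (F3), $\operatorname{Var}_{\nu_k}F\le c\,\nu_k[|\nabla F|^2]$. Applying this to linear combinations of the $h_e$ and using Eq. (11), we obtain
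$$\nu_k\Big[\Big(\sum_e\alpha_eh_e\Big)^2\Big]\le c\eta\sum_e\alpha_e^2. \tag{13}$$
Let $\theta$ be a unit vector. Since $\sum_e\alpha_e\,\theta^Ta_e=\nu_k[(\theta^Ty)\sum_e\alpha_eh_e]$, Cauchy–Schwarz gives $\sum_e(\theta^Ta_e)^2\le c\eta$. This is the first claim.

For the second, take vectors $\gamma_e$ with $\sum_e|\gamma_e|^2=1$, and let $F=\sum_e(\gamma_e^Ty)h_e$. Then
$$\nabla F=\sum_eh_e\gamma_e+\sum_e(\gamma_e^Ty)\nabla h_e .$$
The first sum has mean squared norm at most $c\eta$, by Eq. (13) in each coordinate. By Eq. (11), the second has squared norm at most $2\eta\sum_e(\gamma_e^Ty)^2$, whose mean is at most $4\eta$. Therefore $\operatorname{Var}_{\nu_k}F\le c\eta$, and
$$\sum_e\gamma_e^TT_e\theta=\nu_k[(\theta^Ty)F]\le\sqrt{c\eta}.$$
Maximizing over $(\gamma_e)$ gives $\sum_e|T_e\theta|^2\le c\eta$. ∎

**Proof of Theorem 2.** Stop the process if $\|C_k-I\|>1$. Before that time, the next synapse is uniform among $M-k$ candidates. By Eqs. (10) and (12) and Lemma 3, the increment $Y_k=C_{k+1}-C_k$ satisfies
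$$\|Y_k\|\le c\eta,\qquad\|\mathbb E_kY_k\|\le\frac{c\eta}{M-k},\qquad\|\mathbb E_kY_k^2\|\le\frac{c\eta}{M-k},$$
where $\mathbb E_k$ is expectation given the history. Thus the total drift has norm at most $c\eta\log N$. So does the predictable quadratic variation of the martingale part.

We use the matrix Freedman inequality [11]. For a symmetric $N\times N$ martingale starting at zero, with increments of norm at most $B$ and predictable quadratic variation of norm at most $v$, it bounds the probability that the norm ever reaches $r$ by
$$2N\exp\Big(-\frac{r^2}{2v+2Br/3}\Big).$$
Suppose that
$$\eta\le\frac{\varepsilon^2}{c\log^2(N/\delta)}. \tag{14}$$
Then the drift is at most $\varepsilon/8$. With probability at least $1-\delta/4$, the martingale also stays below $\varepsilon/8$. In that case the process is never stopped, and $\|C_M-I\|\le\varepsilon/4$.

For a fixed unit vector $\theta$, the stopped martingale $\theta^T(m_k-m_0)$ obeys the same increment and variation bounds. Apply the scalar inequality in the $N$ directions that correspond to the original neurons. Except with further probability $\delta/4$, each neuron's mean moves by at most $\varepsilon/4$ standard deviations.

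It remains to pass from $\nu,\nu_S$ to $\mu,\mu_S$. By (F2), standardized affine functions of a log-concave vector have fourth moment at most $c$. By Cauchy–Schwarz, conditioning on an event of probability $1-\gamma\ge\frac12$ changes their means and variances by at most $c\sqrt\gamma$. We apply this to $\mu$ with $\gamma\le\rho$, and to $\mu_S$ for good $S$ with $\gamma\le8\sqrt\rho$. The choice $\rho=(\varepsilon\delta/c)^4$ makes these errors at most $\varepsilon/10$ each, and the hypothesis on $K$ then implies Eq. (14). The total failure probability is at most $\delta/2+\sqrt\rho+\rho\le\delta$.

Finally, the inverse spectral gap of a log-concave diffusion with covariance $\Sigma$ lies between $\lambda_{\max}(\Sigma)$ and $c\lambda_{\max}(\Sigma)$. The lower bound follows from linear test functions, and the upper bound from (F3). ∎

## 5 Comparison with noise-prune

We compare the two rules on a solvable example. By noise-prune we mean the version analyzed in [1]. Each term $\frac12|w_e|(u_e^Tx)^2$ is independently kept with probability $\min(1,p_e)$ and divided by that probability, while $b$ is unchanged. The probabilities may use either the linear covariance $-A^{-1}$, as prescribed in [1], or the rectified network's own covariance.

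**Theorem 3.** For all large odd $N$ and all $K$ with $c\le K\le\sqrt N$, there is a rectified network with the following property. Noise-prune keeps $\Theta(KN)$ synapses on average and, with probability $1-O(N^{-1/2})$, multiplies both the stationary mean and the variance of one neuron by at least $N/(cK^2)$.

*Proof.* Write $N=2n+1$. Take a readout neuron $r$, active neurons $a_1,\dots,a_n$ and suppressed neurons $s_1,\dots,s_n$. All rates are nonnegative, and
$$U=\frac12\sum_i(a_i-r)^2+\frac1{2n}\sum_{i,j}(a_i-s_j)^2+\frac12\sum_js_j^2+\beta r+\Theta\sum_js_j .$$
The positive numbers $\beta$ and $\Theta$ are chosen below. We write $c_1,c_2,\dots$ for positive universal constants.

*Sampling probabilities.* We have $-A\succeq I/c$, because
$$\sum_i a_i^2\le\frac2n\sum_{i,j}(a_i-s_j)^2+2\sum_j s_j^2,\qquad r^2\le2(a_1-r)^2+2a_1^2.$$
By (F1), $v_e\le c_2$ for either covariance.

Every synapse has an endpoint $a_i$. Given all other rates, $a_i$ is Gaussian with variance $\frac12$, truncated in the rectified case to a half-line containing its center. Its conditional variance is bounded below, so $v_e\ge c_1$.

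For $K\ge1/c_1$, all synapses onto $r$ are therefore kept. By symmetry, the others share a probability $k/n$, where $c_1K\le k\le c_2K$ and $1\le k\le n/2$. This gives the synapse count.

Let $d_i$ be the total weight between $a_i$ and the suppressed neurons. Originally $d_i=1$. After pruning, the $d_i$ are independent copies of $d=\operatorname{Bin}(n,k/n)/k$. This variable has mean 1, variance in $[1/(2k),1/k]$, and third central moment at most its variance.

*A systematic force.* First take $\Theta\to\infty$, which pins each $s_j$ at zero. Given $r=0$, the rate $a_i$ is half-normal with mean $h(d_i)$, where
$$h(d)=\sqrt{\frac{2}{\pi(1+d)}}.$$
Since $h''>0$ and $h$ is bounded, with $h'(1)<0$,
$$h(d)-h(1)-h'(1)(d-1)\ge c_3\frac{(d-1)^2}{1+d}\qquad(d\ge0).$$
By Cauchy–Schwarz,
$$\mathbb E\frac{(d-1)^2}{1+d}\ge\frac{(\operatorname{Var}d)^2}{\mathbb E[(d-1)^2(1+d)]}\ge\frac{\operatorname{Var}d}{3}.$$
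Thus $n(\mathbb Eh(d)-h(1))\ge3\gamma$, where $\gamma=c_4n/K$. Since $|h'|\le1$, Chebyshev's inequality shows that
$$\sum_i\big(h(d_i)-h(1)\big)\ge2\gamma \tag{15}$$
with probability $1-O(K/n)$.

*The readout.* Set $\beta=nh(1)+\gamma$. The log-density $\psi$ of $r$ satisfies
$$\psi'(0)=\sum_ih(d_i)-\beta,\qquad\psi''(r)=\sum_i\big(\operatorname{Var}(a_i\mid r)-1\big)\in[-n,0],$$
where the upper bound uses (F1).

Before pruning, $\psi'\le-\gamma$. So $r$ is stochastically dominated by an exponential variable of rate $\gamma$. Its mean is at most $1/\gamma$ and its variance is at most $2/\gamma^2$.

After pruning, on the event (15), $\psi'(r)\ge\gamma-nr$. So $r$ stochastically dominates $\mathcal N(\gamma/n,1/n)$ conditioned to be positive, and its mean is at least $\gamma/n$. Its mode is interior and $\psi''\ge-n$, so its density is at most $\sqrt{2n/\pi}$. This forces its variance to be at least $\pi/(24n)$.

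Both moments have thus grown by a factor of at least $\gamma^2/(16n)\ge N/(cK^2)$.

*Finite inhibition.* After substituting $s_j=s_j'/\Theta$, all the Gibbs weights are dominated by
$$\exp\Big(-\tfrac12\sum_i(a_i-r)^2-\beta r-\sum_js_j'\Big).$$
The first two moments of $r$ therefore converge as $\Theta\to\infty$, uniformly over the compact set of weights in $[0,1]$. A large finite $\Theta$ gives the same conclusion. ∎

For $K=c\log N$ and the linear covariance, the spectral guarantee of [1] holds with high probability. Yet the readout's mean rate grows by a factor of at least $N/(c\log^2N)$. Theorem 2 applies to every network in this family.

## 6 Extensions

**Estimated statistics.** Suppose each synapse knows $v_e$ up to a constant factor, and knows $u_e^Tm$ up to a constant number of standard deviations. Suppose also that these estimates are independent of the snapshot. Defining $z_e$, $p_e$, $\phi_e$ and $V$ from the estimates leaves Eq. (5) exact. Increasing $\Lambda$ by a constant factor restores the tail bound. Equation (3) and Theorems 1 and 2 then hold with different constants.

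**General quadratic terms.** The proofs never use the fact that $u_e$ has two nonzero entries. They apply to any energy that is a convex function plus $M$ squares of affine functions, with $N+M$ replacing $N$ inside the logarithms. In particular, they apply to Gaussian linear regression with any log-concave prior.

**Linear synapses.** The survivors can remain linear if we give up locality. By [12], there is a reweighting $\tilde L$ with $O(N/\varepsilon^4)$ synapses such that $\Delta=\tilde L-L$ satisfies $0\preceq\Delta\preceq\varepsilon^2L$. Given the snapshot, draw $b'\sim\mathcal N(\Delta X,\Delta)$. The posterior of $X$ has energy
$$U+\tfrac12x^T\Delta x-b'^Tx.$$
This is exactly the energy of a network of the form (1), with the sparse weights and input $b+b'$.

For a square-integrable function $G(b')$, let $\bar G(x)=\mathbb E[G\mid X=x]$. The Fisher information of $b'$ is $\Delta\preceq\varepsilon^2C^{-1}$, so Cauchy–Schwarz gives $\nabla\bar G^TC\nabla\bar G\le\varepsilon^2\operatorname{Var}(G\mid X=x)$. By (F3), $\operatorname{Var}_\mu\bar G\le c\varepsilon^2\operatorname{Var}G$. Taking adjoints shows that the stationary average of each $f\in L^2(\mu)$ is preserved with mean squared error at most $c\varepsilon^2\operatorname{Var}_\mu f$.

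## 7 Discussion

The probabilities $p_e$ and the strengthen-or-remove scheme come from Moore and Chaudhuri [1], who build on Spielman and Srivastava [2]. Their extension to rectified units concerns the linear pieces of the noise-free dynamics, and Theorem 3 does not contradict it. Senthil and Chaudhuri [13] recently found that noise-prune performs well on task-trained nonlinear networks. Fitz-Gibbon et al. [14] designed sparsifiers for linear diffusion and tested them on coupled oscillators. In both studies the nonlinear results are empirical.

The closest theory for convex energies that we know is that of Jambulapati, Lee, Liu and Sidford [15]. They also obtain sampling probabilities by averaging under a log-concave measure, and they approximate a sum of norms pointwise to a factor $1\pm\varepsilon$. A typical thermal energy is of order $N$, so a guarantee of that kind allows the log-density to change by order $\varepsilon N$. Theorems 1 and 2 instead control the noisy activity itself. To our knowledge, they are the first such guarantees at nearly linear size for general convex potentials. Related goals are pursued by Bayesian coresets, where retained weights are optimized to match a posterior [16], and by the contraction method of Feng, Guo and Zhang for ferromagnetic Ising models [17].

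Two ideas are borrowed from the study of sampling. First, Eq. (5) is an auxiliary-variable identity of the kind used by Swendsen and Wang and by Edwards and Sokal [18], and later in Firefly Monte Carlo and Poisson minibatching [19, 20]. Those methods repeatedly redraw the auxiliary variables. Our results show that, at the noise-prune rates, one draw can be kept permanently. Second, following a posterior covariance as information is revealed is the method of stochastic localization [21, 22], which also underlies the Gaussian construction in Section 6. Klartag and Ordentlich [23] relate Poincaré inequalities to the weakness of Gaussian measurements. The steps specific to pruning are the information bound (6), its conversion into the relative bound (8), and Lemma 3.

The theory has several limits. It needs symmetry and convexity, so it excludes networks with several isolated attractors. It also excludes the equation $\dot x=-Dx+[Wx+b]_+$ with additive noise, which is generally not reversible. The guarantees concern the input present during pruning, and Theorem 1 starts from the snapshot and treats each observable and time separately. Our rule differs from noise-prune in its coins, its surviving synapses and its treatment of mean currents, and we have not shown that each change is individually necessary. We have not tested it numerically.

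## Broader Impact

This is a mathematical study of idealized networks. It offers no evidence that biological synapses follow the proposed rule.

## Supplementary Information

### S1 Equation (7) for nonsmooth energies

Write $\nu=\exp(-E)\,dx$, where $E$ is lower semicontinuous and infinite outside $\overline\Omega$. The function $G=E-\frac12x^TLx$ is convex.

**Smooth approximation.** The Moreau envelopes
$$G^{(k)}(x)=\inf_y\big\{G(y)+\tfrac k2|x-y|^2\big\}$$
are convex, have Lipschitz gradients and increase to $G$. Mollifying and subtracting $1/k$ gives smooth convex functions $G_k$ with $G^{(k)}-1/k\le G_k\le G^{(k)}$. Put
$$E_k=G_k+\tfrac12x^TLx,\qquad\omega_k=\exp(-E_k)\,dx\ge\nu .$$

Since $E$ is convex and $\exp(-E)$ is a probability density, $E>E(m)+1$ on some large sphere around $m$. By compactness, $G^{(k)}+\frac12x^TLx$ also exceeds $E(m)+1$ on that sphere for some $k$. Convexity then gives a common, linearly growing lower bound for all later $E_k$. Dominated convergence shows that $(\omega_k-\nu)(\mathbb R^N)\to0$.

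Let $H_k$ be the operator associated with $\int|\nabla u|^2d\omega_k$. For $u\in C_c^\infty$, integration by parts gives
$$\int(H_ku)^2d\omega_k=\int\big(\|\nabla^2u\|_F^2+\nabla u^T\nabla^2E_k\nabla u\big)d\omega_k\ge\int\nabla u^TL\nabla u\,d\omega_k .$$
Since $E_k$ is smooth on all of $\mathbb R^N$, the space $C_c^\infty$ is a core for $H_k$. The inequality therefore holds on $\operatorname{dom}H_k$.

**Passing to the limit.** For bounded $f$, set $u_k=(1+H_k)^{-1}f$. Then $|u_k|\le\|f\|_\infty$ and
$$\int(u_k^2+|\nabla u_k|^2)\,d\omega_k=\int fu_k\,d\omega_k. \tag{S1}$$
So a subsequence converges weakly in the form domain of $\nu$, say to $u$.

For each test function $\psi\in C_c^\infty$,
$$\int(u_k\psi+\nabla u_k\cdot\nabla\psi-f\psi)\,d\omega_k=0.$$
By Cauchy–Schwarz and Eq. (S1), replacing $\omega_k$ with $\nu$ changes this integral by $o(1)$. Hence $u=(1+H)^{-1}f$. Equation (S1) also gives
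$$\limsup_k\nu[u_k^2+|\nabla u_k|^2]\le\nu[fu]=\nu[u^2+|\nabla u|^2],$$
so the convergence is strong. Consequently,
$$\nu[\nabla u^TL\nabla u]\le\limsup_k\int(f-u_k)^2d\omega_k=\nu[(f-u)^2]=\|Hu\|^2_{L^2(\nu)}.$$
Bounded functions are dense in $L^2(\nu)$, so the inequality extends to every $u\in\operatorname{dom}H$. ∎
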